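\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bit}{\{0,1\}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Crowdsourced Classification Beyond XOR Queries:\\ The Optimal Query Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of $n$ i.i.d.\ Ber$(p)$ labels from $n(H_b(p)+\epsilon)$ nonadaptive yes/no queries, each involving at most $\Delta$ items. With XOR queries, $\Delta=\Theta(\log\frac1\epsilon)$ is necessary and sufficient. We determine how small $\Delta$ can be when the queries are arbitrary, which is the basic trade-off of locally encodable source coding. For almost every $p$, the optimal query size is $(1+o(1))\sqrt{\ln(1/\epsilon)}$. For every transcendental $p$ it is $o(\log\frac1\epsilon)$. For algebraic $p$ it is either bounded, and we characterize when, or it is $(1+o(1))\ln(1/\epsilon)/(2h(p))$ for an explicit height $h(p)$. The schemes can be decoded in time polynomial in $n$. The proofs combine a nonlinear sparse-graph code with a sharp estimate for the values of integer polynomials of growing degree at a typical real number.
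\end{abstract}

\section{Introduction}

\subsection{Crowdsourcing: Number and Size of Queries}
In crowdsourced classification, a taskmaster learns the labels of $n$ items by sending yes/no questions to workers. Every question is paid for, and a worker can inspect only a few items at once. If the labels are i.i.d.\ Ber$(p)$, then about $nH_b(p)$ questions are needed, where $H_b$ is the binary entropy function. The design problem is to approach this number with questions that are as small as possible. Mazumdar and Pal \cite{MP} formulated it as \emph{locally encodable source coding}, that is, compression in which each output bit depends on at most $\Delta$ source bits.

Pang, Mahdavifar, and Pradhan \cite{PMP} used low-density parity-check (LDPC) codes to show that XOR queries of size $O(\log\frac1\epsilon)$ come within $\epsilon n$ queries of the entropy. Gallager's bound \cite{Gallager} shows that this order is optimal for XOR queries. However, the XOR is only one of the $2^{2^\Delta}$ questions that can be asked about $\Delta$ items. This leaves open whether $\log\frac1\epsilon$ is the cost of small queries or only the cost of linear ones.

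\subsection{Our Contributions}
Let $\Delta^*(\epsilon)$ be the smallest query size that permits perfect recovery with $n(H_b(p)+\epsilon+o(1))$ arbitrary nonadaptive queries. Our main result, Theorem~\ref{thm:main}, states that for almost every $p$,
\[
\Delta^*(\epsilon)=(1+o(1))\sqrt{\ln(1/\epsilon)}\qquad\text{as }\epsilon\to0 .
\]
Thus XOR queries are quadratically larger than necessary, and the optimal leading constant does not depend on the prior.

The exceptional priors are governed by arithmetic. The order $\log\frac1\epsilon$ is optimal for only countably many $p$, since $\Delta^*(\epsilon)=o(\log\frac1\epsilon)$ whenever $p$ is transcendental. For algebraic $p$, we decide exactly when $\Delta^*(\epsilon)$ is bounded, and we find its leading constant when it is not. For instance, if $p=a/b<1/2$ in lowest terms, then $\Delta^*(\epsilon)=(1+o(1))\ln(1/\epsilon)/(2\ln b)$.

The square root has a simple explanation. A query whose answer has bias $\beta$ wastes about $\beta^2$ bits. The bias of a query on $\Delta$ items is an integer polynomial in $p$, and about $e^{\Delta^2/2}$ polynomials occur. If their values were evenly spread, the least possible waste would be $e^{-\Delta^2}$. We prove that this prediction is correct for almost every $p$, and we construct codes that lose essentially nothing more.

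\section{Preliminaries}

Throughout, $p\in(0,\frac12)$ and $H=H_b(p)$. The case $p>\frac12$ is symmetric, and the case $p=\frac12$ is trivial. ``Almost every'' refers to Lebesgue measure, and $|E|$ is the measure of a set $E$ of reals.

\subsection{Queries and Integer Polynomials}\label{sec:poly}
A polynomial $Q$ of degree at most $d$ has a unique expansion $Q=\sum_{k=0}^d a_kx^k(1-x)^{d-k}$. We call the $a_k$ its \emph{$d$-coefficients} and put
\[
\|Q\|_d=\max_k |a_k|\Big/\binom dk .
\]
The change of basis is unitriangular, so $Q\in\Z[x]$ if and only if all $a_k$ are integers. Vandermonde's identity gives $\|QR\|_{d+d'}\le\|Q\|_d\|R\|_{d'}$. Taking $R=1$ shows that $\|Q\|_d$ is nonincreasing in $d$. Also,
\begin{equation}\label{eq:norm}
|Q(z)|\le\|Q\|_d\,(|z|+|1-z|)^d\quad(z\in\mathbb C),\qquad |Q'(x)|\le2d\|Q\|_d\quad(0\le x\le1).
\end{equation}

We write answers as $\pm1$. For $g:\bit^d\to\{\pm1\}$, let $P_g(x)$ be the mean of $g$ under i.i.d.\ Ber$(x)$ inputs. The $k$-th $d$-coefficient of $P_g$ is the sum of $g$ over the inputs of weight $k$. Hence the polynomials $P_g$ are exactly the $P\in\Z[x]$ with $\|P\|_d\le1$ and $P\equiv1\pmod 2$. Define
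\[
\beta_d(p)=\min_g|P_g(p)|,\qquad
e^{-\lambda_d(p)}=\min\{|Q(p)|:\ 0\ne Q\in\Z[x],\ \|Q\|_d\le1\}.
\]
So $\beta_d$ is the least bias of a bit computed from $d$ labels, and $\beta_d\ge e^{-\lambda_d}$.

Let $\Pi_d=\prod_k\binom dk$. There are more than $\Pi_d$ integer polynomials with $0\le a_k\le\binom dk$, and their values at $p$ lie in $[0,1]$. By the pigeonhole principle and Stirling's formula,
\begin{equation}\label{eq:dirichlet}
\lambda_d(p)\ge\ln\Pi_d=d^2/2+O(d\ln d).
\end{equation}

\subsection{Heights}
The \emph{height} of a nonzero integer polynomial $Q=a\prod_i(x-\alpha_i)$ is
\[
h(Q)=\ln|a|+\sum\nolimits_i\ln(|\alpha_i|+|1-\alpha_i|).
\]
It is nonnegative, and $h(QR)=h(Q)+h(R)$. For algebraic $p$, let $M_p\in\Z[x]$ be its minimal polynomial, with coprime coefficients and positive leading coefficient, and put $h(p)=h(M_p)$. In particular, $h(a/b)=\ln b$ for a fraction $a/b\in(0,1)$ in lowest terms.

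\begin{definition}
The prior $p$ is \emph{balanced} if it is algebraic, $|M_p(0)|=|M_p(1)|=1$, and $M_p\equiv1\pmod2$.
\end{definition}

For example, $1-1/\sqrt2$ is balanced, with $M_p=2x^2-4x+1$. No rational $p<\frac12$ is balanced.

\subsection{Prior Work}
For XOR queries of size $\Delta$, Gallager \cite{Gallager} showed that the gap to entropy is $\Omega((1-2p)^{2\Delta})$. The codes of Sason and Urbanke \cite{SU}, on which \cite{PMP} is based, have gap $e^{-\Theta(\Delta)}$. Mazumdar and Pal \cite{MP} give XOR schemes and a converse for general queries, and show that AND queries can help in approximate recovery. Later work on XOR queries treats unreliable workers \cite{PMP2,KC}. Locality of the decoder, as in \cite{MCW}, is a different constraint and is not imposed here.

The closest work is that of Montanari and Mossel \cite{MM}. They showed that nonlinear function nodes overcome Gallager's bound, and that sparse-graph codes reach the entropy for a dense set of i.i.d.\ sources. The use of nonlinear nodes for this purpose, and the fact that the gap can vanish, are due to them. Our criterion for a vanishing gap is an explicit form of this phenomenon, and it holds for only countably many $p$. We know of no earlier scheme with gap $e^{-\omega(\Delta)}$ for a typical $p$. Our code analysis uses the standard unique-neighbor argument for expander codes \cite{SS}.

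Simulating fair coins with boundedly many biased flips is studied in \cite{Feldman}. The use of P\'olya's theorem to realize polynomials by coin flips follows \cite{MoPe}. Sprind\v zuk \cite{Sprindzuk} found how small integer polynomials of \emph{fixed} degree can be at almost every point. For growing degree, Nesterenko's theorem \cite{Nesterenko} gives $\lambda_d=O(d^2)$ almost everywhere, whereas we need the exact constant. Our proof of it adapts Sprind\v zuk's method of essential and inessential domains and Mahler's determinant estimate for the discriminant \cite{Mahler}.

\section{Main Results}
We state five propositions and then combine them into the main theorem. The propositions are proved in Section~\ref{sec:proofs}.

\subsection{Arbitrary Queries and Perfect Recovery}
\noindent\textbf{Problem Formulation:}
The labels $X_1,\dots,X_n$ are i.i.d.\ Ber$(p)$, and $p$ is known. A scheme consists of $m$ queries, fixed in advance, and a decoder. Each query is a $\pm1$-valued function of at most $\Delta$ labels and is answered correctly. A rate $R$ is \emph{achievable} if there are schemes with $m\le Rn+o(n)$ that recover all labels with probability tending to $1$. We write the infimum of the achievable rates as $H+\epsilon_\Delta(p)$. The gap $\epsilon_\Delta$ is nonincreasing in $\Delta$, and $\Delta^*(\epsilon)$ is the least $\Delta$ with $\epsilon_\Delta\le\epsilon$.

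Gallager's entropy argument extends directly to arbitrary queries.

\begin{proposition}\label{prop:converse}
For all $p$ and $\Delta$, we have $\epsilon_\Delta\ge\frac H2\beta_\Delta^2$.
\end{proposition}

\subsection{From One Function to a Querying Scheme}
Small bias alone does not make a good code, because queries that share an item may have correlated answers. To control this, we give each query an item of its own, called its \emph{anchor}. The answer may be correlated with the anchor, but it should be nearly uncorrelated with each of the other items.

Let $f:\bit\times\bit^d\to\{\pm1\}$, where the first argument is the anchor. Let $Z,U_1,\dots,U_d$ be i.i.d.\ Ber$(p)$ and let $\chi(u)=(u-p)/\sqrt{p(1-p)}$. Put
\[
b(f)=\E f(Z,U),\qquad W(f)=\sum_{i=1}^d\big(\E[f(Z,U)\chi(U_i)]\big)^2 .
\]
The sum has no term for the anchor. By Parseval's identity, $b(f)^2+W(f)\le1$.

\begin{proposition}\label{prop:code}
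There is a constant $C=C(p)$ such that, for all $d\ge2$ and all such $f$,
\[
\epsilon_\Delta\le b(f)^2+W(f)^2\qquad\text{whenever }\Delta\ge d+C\ln d .
\]
Every fixed rate above $H+b(f)^2+W(f)^2$ is achievable with such queries and a decoder that runs in time polynomial in $n$.
\end{proposition}

\subsection{Nearly Unbiased Functions}
We build $f$ by successive corrections. This requires integer polynomials whose values at $p$ cover all scales down to the desired accuracy.

\begin{definition}
The prior $p$ has a \emph{$(k,s,B)$-ladder} if for every $t\in[s,1]$ there is $Q\in\Z[x]$ with $\|Q\|_k\le B$ and $t/B\le|Q(p)|\le Bt$.
\end{definition}

\begin{proposition}\label{prop:function}
Fix $p$ and $B\ge1$, and let $d$ be a sufficiently large prime. Suppose that $p$ has a $(k,s,B)$-ladder with $k\le d-3\sqrt d$ and $e^{-d^2}\le s\le1$. Then some $f:\bit\times\bit^d\to\{\pm1\}$ satisfies $b(f)^2+W(f)\le5d^2s^2$.
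\end{proposition}

The next two propositions supply both the ladders and the matching lower bounds on $\beta_d$.

\begin{proposition}\label{prop:metric}
For almost every $p$, we have $\lambda_d(p)=(\frac12+o(1))d^2$.
\end{proposition}

\begin{proposition}\label{prop:alg}
\begin{enumerate}
\item[(a)] We have $\beta_d(p)=0$ for some $d$ if and only if $p$ is balanced.
\item[(b)] If $p$ is algebraic of degree $D$, and $Q\in\Z[x]$ has degree at most $k$ and $Q(p)\ne0$, then $|Q(p)|\ge\|Q\|_k^{1-D}e^{-kh(p)}$.
\item[(c)] If $p$ is algebraic of degree $D$, then $h(p)>0$, and there is $B$ such that for every $k\ge D$ some $Q\in\Z[x]$ satisfies $\|Q\|_k\le B$ and $0<|Q(p)|\le Be^{-kh(p)}$.
\end{enumerate}
\end{proposition}

\subsection{The Optimal Query Size}

\begin{theorem}\label{thm:main}
For every $p\in(0,\frac12)$ and every $\Delta\ge1$,
\begin{equation}\label{eq:allp}
\epsilon_\Delta\ge\tfrac H2\beta_\Delta^2,\qquad\text{and}\qquad \epsilon_{\Delta'}\le5\beta_\Delta^4\quad\text{for }\Delta'\ge2\Delta+C\ln(2\Delta).
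\end{equation}
Moreover, the following hold, with asymptotics as $\Delta\to\infty$.
\begin{enumerate}
\item[(i)] For almost every $p$, we have $\epsilon_\Delta=\exp(-(1+o(1))\Delta^2)$.
\item[(ii)] We have $\epsilon_\Delta=0$ for some $\Delta$ if and only if $p$ is balanced.
\item[(iii)] For every other algebraic $p$, we have $\epsilon_\Delta=\exp(-(2h(p)+o(1))\Delta)$.
\item[(iv)] For every transcendental $p$, we have $\epsilon_\Delta^{1/\Delta}\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The first bound in \eqref{eq:allp} is Proposition~\ref{prop:converse}. For the second, let $g$ attain $\beta_\Delta$, and apply Proposition~\ref{prop:code} with $d=2\Delta$ to $f(z,(u,u'))=g(u)g(u')$. This function has $b(f)=\beta_\Delta^2$ and $W(f)\le2\beta_\Delta^2$. Part (ii) follows from \eqref{eq:allp} and Proposition~\ref{prop:alg}(a). The lower bounds in (i) and (iii) follow from \eqref{eq:allp} and Propositions~\ref{prop:metric} and~\ref{prop:alg}(b).

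We turn to the upper bounds. By the prime number theorem there is a prime $d=(1-o(1))\Delta$ with $d+C\ln d\le\Delta$. Let $k=\lfloor d-3\sqrt d\rfloor=(1-o(1))\Delta$. For fixed $B$ and large $\Delta$, Propositions~\ref{prop:code} and~\ref{prop:function} show that a $(k,s,B)$-ladder with $e^{-d^2}\le s\le 1$ yields $\epsilon_\Delta\le5\Delta^2s^2$. It remains to exhibit ladders.

For (iii), the polynomials of Proposition~\ref{prop:alg}(c) with indices $j=D,\dots,k$ have values within a constant factor of $e^{-jh(p)}$, by part (b). They form a ladder with $s=e^{-kh(p)}$.

Now let $p$ be transcendental, and let $Q_j$ attain $e^{-\lambda_j}>0$. For fixed $j$, the powers $Q_j^i$ with $0\le i\le k/j$ form a ladder with $B=e^{\lambda_j}$ and $s=e^{-\lambda_j\lfloor k/j\rfloor}$. Since $\lambda_j/j\to\infty$ by \eqref{eq:dirichlet}, this proves (iv).

For (i), assume that $\lambda_j=(\frac12+o(1))j^2$. Given a large $L$, let $j$ be the largest index with $\lambda_j\le L$. Then $j=(1+o(1))\sqrt{2L}$ and $L-\lambda_j=o(L)$. Fix $L_0$ such that $j\le2\sqrt L$ and $L-\lambda_j\le L/4$ whenever $L\ge L_0$. Select $Q_j$, replace $L$ by $L-\lambda_j$, and repeat until the remainder is below $L_0$. If the first remainder is $L_1$, the later indices sum to at most $4\sqrt{L_1}=o(\sqrt L)$. So the product $Q$ of the selected polynomials satisfies $e^{-L}\le|Q(p)|\le e^{L_0-L}$, and $\|Q\|_{j'}\le1$ for some $j'=(1+o(1))\sqrt{2L}$. For every $\eta\in(0,1)$ and all large $k$, these products, including the empty one, form a ladder with $B=e^{L_0}$ and $s=e^{-(1-\eta)k^2/2}$.
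\end{IEEEproof}

\noindent\textbf{Remark 1.} For $p=a/b$ in lowest terms, the gap is $b^{-(2+o(1))\Delta}$. This beats the exponent of Gallager's bound unless $b-2a=1$. For $p=0.1$, the optimal queries are asymptotically more than ten times smaller than XOR queries.

\noindent\textbf{Remark 2.} The two-stage scheme for two correlated labels in \cite[Proposition~3]{PMP} consists of three single-label schemes, with priors $\Pr(X=1)$, $\Pr(Y=1|X=0)$, and $\Pr(Y=1|X=1)$. Applying (i) to each of them reduces the query size from $O(\log\frac1\epsilon)$ to $(1+o(1))\sqrt{\ln(1/\epsilon)}$ for almost every joint distribution.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:converse}}
Each answer has mean at least $\beta_\Delta$ in absolute value, so its entropy is at most $H_b(\frac{1-\beta_\Delta}2)\le1-\beta_\Delta^2/2$. Fano's inequality and subadditivity of entropy give $nH-o(n)\le m(1-\beta_\Delta^2/2)$. Hence every achievable rate is at least $H(1+\beta_\Delta^2/2)$.

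\subsection{Proof of Proposition \ref{prop:code}}
We begin with a standard expansion lemma. Let $r=\lceil8/H\rceil$, and let $\wt$ denote Hamming weight.

\begin{lemma}\label{lem:expander}
There is $\gamma=\gamma(p)\in(0,1)$ such that, for large $n$ and $m\ge Hn$, some $A\in\mathbb F_2^{m\times n}$ has row weights at most $r$ and satisfies $\wt(A\bu)\ge3\wt(\bu)$ whenever $\wt(\bu)\le\gamma n$.
\end{lemma}

\begin{IEEEproof}
Give each row $r$ sockets and each column $7$ edges, and place the edges in distinct random sockets. Let $A$ count the edges modulo $2$. Expose the $7w$ edges of $w$ given columns one at a time. At least $n$ sockets are always free, so an edge meets a previously hit row with conditional probability at most $7wr/n$. If this happens at most $2w$ times, then at least $3w$ rows are hit exactly once. The failure probability is thus at most $\sum_{1\le w\le\gamma n}(en/w)^w2^{7w}(7wr/n)^{2w}$, which tends to $0$ for small $\gamma$.
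\end{IEEEproof}

\emph{Parameters.} Write $b=b(f)$ and $W=W(f)$, and let $\sigma_0=(1-H)p^2/12$. It suffices to treat the rates in the nonempty range
\begin{equation}\label{eq:rate}
H+2\sigma_0(b^2+W^2)<R\le(1+H)/2 .
\end{equation}
Fix $\delta_0\in(0,\frac12)$ with $\delta_0\ln(e/\delta_0)\le H/6$. Choose an even $K$ such that, with $\delta_1=\gamma(1-H)^2/(50(d+K)^2)$,
\begin{equation}\label{eq:K}
K\ge\frac6H\ln\frac e{\delta_1},\qquad\max\{1-2\delta_0,\,2p\}^K\le\sigma_0 .
\end{equation}
This is possible with $K=O(\ln d)$, where the implied constant depends only on $p$.

\emph{The scheme.} Let $m=\lceil Rn\rceil$. Item $j\le m$ is the anchor of query $j$. The other $n'=n-m$ items form the \emph{pool}, and $n'\ge(1-H)n/3$ for large $n$. Take $A$ from Lemma~\ref{lem:expander} and permute its rows uniformly at random. Independently, draw indices $I_{j1},\dots,I_{jd}$ uniformly from the pool and $J_{j1},\dots,J_{jK}$ uniformly from all items, with replacement. Query $j$ is
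\[
Y_j(\bx)=f\big(x_j,(x_{I_{j1}},\dots,x_{I_{jd}})\big)\cdot(-1)^{x_{J_{j1}}+\dots+x_{J_{jK}}}\cdot(-1)^{(A\bx)_j}.
\]
It involves at most $1+d+K+r\le d+C\ln d$ items.

Call $\bx$ \emph{typical} if the fractions of ones among the anchors and in the pool are both within $\zeta$ of $p$. Here $\zeta\le(1-2p)/4$ is a small constant chosen last, and constants in $O(\zeta)$ may depend on $p$ and $d$. The labels are typical except with exponentially small probability. The decoder outputs a typical vector that agrees with the answers. Say that $\bx\ne\bx'$ \emph{collide} if they give the same answers, and let $\delta$ be their relative Hamming distance. Typical pairs have $\delta\le p+\frac12$. We consider three ranges of $\delta$.

\emph{Case 1: $\delta\le\delta_1$.} Fix $\bu$ of weight $w$, where $1\le w\le\delta_1n$, and condition on the row permutation. At least $2w$ indices $j$ have $(A\bu)_j=1$ and $u_j=0$. If the random indices of one such query all miss the support of $\bu$, that query separates $\bx$ from $\bx\oplus\bu$ for every $\bx$. Hence the probability that any pair at distance at most $\delta_1 n$ collides is at most
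\[
\sum_{1\le w\le\delta_1n}\Big(\frac{en}w\Big)^w\Big(\frac{(d+K)w}{n'}\Big)^{2w}\le\sum_{1\le w\le\delta_1n}\Big(\frac w{2\delta_1n}\Big)^w\longrightarrow0 .
\]

\emph{Case 2: $\delta_1<\delta\le\delta_0$.} Let $\sigma=(1-2\delta)^K$. Using only the randomness of the $J_{ji}$, a given pair collides with probability at most
\[
\Big(\frac{1+\sigma}2\Big)^m\le\exp\big(-\tfrac13nH\min\{1,\delta K\}\big).
\]
By \eqref{eq:K} and the choice of $\delta_0$, the number of $\bx'$ at distance $\delta n$ from $\bx$ is at most $(e/\delta)^{\delta n}\le\exp(\frac16nH\min\{1,\delta K\})$. So a given $\bx$ has a collision in this range with probability at most $ne^{-nH\delta_1/6}$.

\emph{Case 3: $\delta>\delta_0$.} For typical pairs, $0\le\sigma=(1-2\delta)^K\le\sigma_0$. Let $\pi$ be the joint type of $(\bx,\bx')$ on the pool. Let $\Phi_\pi(z,z')=\E[f(z,U)f(z',U')]$, where the pairs $(U_i,U_i')$ are i.i.d.\ with law $\pi$. Given the signs $s_j=(-1)^{(A(\bx\oplus\bx'))_j}$, the collision probability is $2^{-m}\prod_j(1+s_j\sigma\Phi_\pi(x_j,x_j'))$.

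The row permutation makes $(s_j)$ uniform among the sign vectors with a certain average $\tau$. This law is at most $m+1$ times the i.i.d.\ law with mean $\tau$. Hence
\begin{equation}\label{eq:collide}
\Pr(\bx,\bx'\text{ collide})\le(m+1)2^{-m}\prod_{j=1}^m\big(1+\tau\sigma\Phi_\pi(x_j,x_j')\big).
\end{equation}
Let $P$ denote the law of the labels. A typical $\bx'$ has $1\le2^{nH}e^{O(\zeta)n}P(\bx')$. So this range contributes at most
\begin{equation}\label{eq:sum}
2^{nH}e^{O(\zeta)n}\sum P(\bx)P(\bx')\Pr(\bx,\bx'\text{ collide})
\end{equation}
to the average error probability, where the sum is over typical pairs with $\delta>\delta_0$.

The triple $(\tau,\sigma,\pi)$ takes at most $(n+1)^5$ values. Fix one that occurs. The factors in \eqref{eq:collide} are nonnegative, so we may sum that bound over all pairs with pool type $\pi$ and \emph{arbitrary} anchors. The sum over the anchors then factorizes. The pairs with this triple therefore contribute at most
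\begin{equation}\label{eq:type}
(m+1)2^{-m}e^{-n'D(\pi\|\pi_0)}(1+\sigma_0|S_\pi|)^m
\end{equation}
to the sum in \eqref{eq:sum}. Here $\pi_0=\mathrm{Ber}(p)\otimes\mathrm{Ber}(p)$, the divergence is in nats, $S_\pi=\E[\bar f(U)\bar f(U')]$, and $\bar f(u)=\E f(Z,u)$.

Expand $\bar f=\sum_Sc_S\prod_{i\in S}\chi(u_i)$. Then $c_\emptyset=b$, $\sum_ic_{\{i\}}^2=W$, and $\sum_Sc_S^2\le1$. Let $\theta=\E_\pi[\chi(U_1)\chi(U_1')]$. By typicality, $\chi(U_1)$ and $\chi(U_1')$ have means $O(\zeta)$, and $|\theta|\le1+O(\zeta)$. Thus $S_\pi=\sum_Sc_S^2\theta^{|S|}+O(\zeta)$, and
\[
|S_\pi|\le b^2+W|\theta|+\theta^2+O(\zeta)\le b^2+W^2+2\theta^2+O(\zeta).
\]
Since $\chi^2\le1/p$, we have $|\theta|\le\|\pi-\pi_0\|_{\ell^1}/p$. Pinsker's inequality gives $n'D(\pi\|\pi_0)\ge n'p^2\theta^2/2\ge2\sigma_0m\theta^2$. This cancels the $\theta^2$ term in \eqref{eq:type}, so \eqref{eq:sum} is at most
\[
(n+1)^6\,2^{nH-m}\exp\big(n\sigma_0(b^2+W^2)+O(\zeta)n\big).
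\]
By \eqref{eq:rate}, this is exponentially small when $\zeta$ is small enough.

By Markov's inequality, some realization of the scheme has no collision in Case~1 and has error probability at most $e^{-cn}$, for a constant $c>0$ and all large $n$. To decode in polynomial time, split the items into blocks with lengths between $L$ and $2L$, where $L=\lceil(2/c)\ln n\rceil$. Use such a scheme on each block and decode it by exhaustive search. The total error probability is at most $1/n$, and the rate is $R+o(1)$.

\subsection{Proof of Proposition \ref{prop:function}}
We first show that every real $\tau$ has an \emph{approximant} $Q\in\Z[x]$, meaning that
\begin{equation}\label{eq:approx}
|Q(p)-\tau|\le s,\qquad\|Q\|_{d-1}\le|\tau|+d^{-3}.
\end{equation}
Let $j=\lceil\sqrt d\rceil$ and $\omega=(p(1-p))^j$. For large $d$ we have $d(1-p)^{d-1}\le\omega\le1/B$ and $k+2j\le d-1$. Start with the polynomial whose $(d-1)$-coefficients are the numbers $\tau\binom{d-1}i$ rounded toward zero. Its norm is at most $|\tau|$, and its error $\rho$ at $p$ satisfies $|\rho|\le d(1-p)^{d-1}\le\omega$.

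While $|\rho|>s$, take the ladder polynomial for $t=|\rho|/(B\omega)\in[s,1]$ and multiply it by $(x(1-x))^j$. The result $V$ satisfies $|\rho|/B^2\le|V(p)|\le|\rho|$. Since $\|x(1-x)\|_2=\frac12$, it also satisfies $\|V\|_{d-1}\le B2^{-j}$. Adding a suitable integer multiple of $V$, with multiplier at most $2B^2$ in absolute value, at least halves the error. The process ends within $2d^2$ steps and adds at most $4B^3d^22^{-j}\le d^{-3}$ to the norm. This proves \eqref{eq:approx}.

We choose $f(z,u)$ invariant under cyclic shifts of $u$. As $d$ is prime, the words of weight $i$, for $0<i<d$, form $N_i=\binom di/d$ orbits of size $d$. Let $o_i\in\bit$ be the parity of $N_i$, and put
\[
G_0(x)=x^d+(1-x)^d+d\sum_{0<i<d}o_i\,x^i(1-x)^{d-i}.
\]
Both $G_0(p)$ and $G_0'(p)$ are exponentially small in $d$. Let $Q_1$ be an approximant of $-G_0(p)/(2d)$. Then let $Q_2$ be an approximant of $Q_1'(p)+G_0'(p)/(2d)$. By \eqref{eq:norm} and \eqref{eq:approx}, $\|Q_1\|_{d-1}=O(d^{-3})$ and $\|Q_2\|_{d-1}=O(d^{-2})$.

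For $z\in\bit$, let $a_{z,i}$ be the $d$-coefficients of $Q_1+(z-x)Q_2$. For large $d$ they satisfy $|a_{z,i}|\le\binom di/(4d)$. Since they are integers, $a_{z,0}=a_{z,d}=0$, and $|o_i+2a_{z,i}|\le N_i$ for $0<i<d$. We can therefore give signs to the $N_i$ orbits of weight $i$ that sum to $o_i+2a_{z,i}$. Let these signs define $f(z,\cdot)$, and put $f(z,u)=1$ on the two constant words $u$.

If the anchor is Ber$(p)$ and the other inputs are Ber$(x)$, the mean of $f$ is
\[
G(x)=G_0(x)+2d\big(Q_1(x)+(p-x)Q_2(x)\big).
\]
Thus $Q_2$ changes the slope of $G$ at $p$ without changing its value, which is the purpose of the anchor. By the choice of $Q_1$ and $Q_2$, we have $|b(f)|=|G(p)|\le2ds$ and $|G'(p)|\le2ds$. The $d$ numbers $\E[f(Z,U)\chi(U_i)]$ are equal by symmetry, and their sum is $\sqrt{p(1-p)}\,G'(p)$. Hence $W(f)\le ds^2$, and $b(f)^2+W(f)\le5d^2s^2$.

\subsection{Proof of Proposition \ref{prop:metric}}
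By \eqref{eq:dirichlet}, only the upper bound on $\lambda_d$ is needed. A union bound over all polynomials does not suffice, because a polynomial with a cluster of roots is small on a long interval. We first control clusters and then treat isolated roots. Let $N_Q(x,y)$ be the number of complex roots of $Q$, with multiplicity, within distance $e^{-y}$ of $x$.

\begin{lemma}\label{lem:height}
Let $0\ne Q\in\Z[x]$. If $\|Q\|_d\le1$, then $h(Q)\le d$. If $Q(0)Q(1)\ne0$, then $\deg Q\le2h(Q)$. Only finitely many $Q$ with $Q(0)Q(1)\ne0$ have height below a given bound.
\end{lemma}

\begin{IEEEproof}
Let $\xi$ and $\phi$ be independent and uniform on $[0,1]$, and let $X=\xi e^{2\pi\mathrm i\phi}$ and $Y=1-\xi$. For complex $(u,v)\ne(0,0)$, Jensen's formula and a direct integration give
\[
\E\ln|uX+vY|=\int_0^1\ln\max\{|u|\xi,\,|v|(1-\xi)\}\,d\xi=\ln(|u|+|v|)-1 .
\]
Let $Q=a\prod_{i=1}^D(x-\alpha_i)$ have $d$-coefficients $a_k$. Then
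\[
\sum\nolimits_ka_kX^kY^{d-k}=a(X+Y)^{d-D}\prod\nolimits_i\big((1-\alpha_i)X-\alpha_iY\big).
\]
If $\|Q\|_d\le1$, the left side has modulus at most $1$. Taking expected logarithms gives $h(Q)+(d-D)\ln2-d\le0$.

Next, $|\alpha|+|1-\alpha|\ge2|\alpha(1-\alpha)|^{1/2}$ gives $e^{h(Q)}\ge2^D|Q(0)Q(1)|^{1/2}$, which proves the second claim. The third follows because the height also bounds $|a|$ and every $|\alpha_i|$.
\end{IEEEproof}

\begin{lemma}\label{lem:disc}
Let $F\in\Z[x]$ have degree $D\ge2$ and distinct roots. If $x\in[0,1]$ and $y_0\ge\ln(2D)$, then
\[
\int_{y_0}^\infty N_F(x,y)\big(N_F(x,y)-1\big)\,dy\le h(F)^2+O(D\ln D),
\]
with an absolute implied constant.
\end{lemma}

\begin{IEEEproof}
Let $a$ be the leading coefficient. Order the roots so that $\delta_i=|\alpha_i-x|$ is nondecreasing, and let $q=N_F(x,y_0)$. Let $v(z)$ be the vector with entries $\binom{D-1}kz^k(1-z)^{D-1-k}$, $0\le k<D$. Its $\ell^1$ norm is $(|z|+|1-z|)^{D-1}$. The matrix with rows $v(\alpha_i)$ has determinant $\pm\Pi_{D-1}\prod_{i<j}(\alpha_i-\alpha_j)$. The discriminant of $F$ is a nonzero integer, so this determinant has modulus at least $\Pi_{D-1}|a|^{1-D}$.

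By Newton's interpolation formula, the determinant is unchanged if each row $i\le q$ is replaced by
\[
\prod_{j<i}(\alpha_i-\alpha_j)\cdot\frac1{2\pi\mathrm i}\oint_{|z-x|=2/D}\frac{v(z)\,dz}{(z-\alpha_1)\cdots(z-\alpha_i)} .
\]
On this circle, $v(z)$ has norm at most $e^4$, and $|z-\alpha_j|\ge1/D$ for $j\le q$. Also $|\alpha_i-\alpha_j|\le2\delta_i$ for $j<i$. So the new row has norm at most $2e^4(2D\delta_i)^{i-1}$. Bounding the determinant by the product of the row norms gives
\[
\Pi_{D-1}\le(2e^4)^De^{(D-1)h(F)}\prod_{i\le q}(e^{y_0}\delta_i)^{i-1}.
\]
The integral in the lemma equals $2\sum_{i\le q}(i-1)(\ln\frac1{\delta_i}-y_0)$. It is therefore at most $2(D-1)h(F)-(D-1)^2+O(D\ln D)$, and the first two terms sum to at most $h(F)^2$.
\end{IEEEproof}

For almost every $x$, we can replace $N(N-1)$ by $N^2$ and allow repeated roots.

\begin{lemma}\label{lem:cluster}
For almost every $x\in(0,\frac12)$, uniformly over $0\ne Q\in\Z[x]$ with $\|Q\|_d\le1$,
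\[
\int_{3d^{3/4}}^\infty N_Q(x,y)^2\,dy\le(1+o(1))d^2 .
\]
\end{lemma}

\begin{IEEEproof}
Fix $\eta\in(0,1)$ and an integer $k\ge2$ with $(1-1/k)(1+\eta)>1$. For a large integer $T$, let $L=T^{3/4}$. Let $\mathcal R_T$ be the set of minimal polynomials of height at most $T$ of algebraic numbers other than $0$ and $1$. Their degrees are at most $2T$. Call $x\in(0,\frac12)$ \emph{$T$-bad} if $\int_{3L}^\infty N_R(x,y)^2dy>(1+\eta)T^2$ for some $R\in\mathcal R_T$.

For such $x$ and $R$, put $\varphi_j=N_R(x,jL)$. Since $N_R$ is nonincreasing in $y$, there is a least $J$ with
\begin{equation}\label{eq:profile}
L\sum_{j=3}^J\varphi_j^2>(1+\eta)T^2 .
\end{equation}
The \emph{profile} $(\varphi_3,\dots,\varphi_J)$ is a nonincreasing sequence of positive integers with sum at most $2T^2/L+2T\le4T^{5/4}$. An integer $v$ has $e^{O(\sqrt v)}$ partitions, so there are $\exp(O(T^{5/8}))$ profiles. Fix one, and for $R\in\mathcal R_T$ define
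\begin{align*}
E_R&=\{x\in(0,\tfrac12):\ N_R(x,jL)\ge\varphi_j\text{ for }3\le j\le J\},\\
E_R'&=\{x\in[0,1]:\ N_R(x,(j-1)L)\ge\varphi_j\text{ for }3\le j\le J\}.
\end{align*}
Every point of $E_R$ is within $e^{-JL}$ of a root, so $|E_R|\le4Te^{-JL}$. If $x\in E_R$, then $E_R'$ contains $[x,x+\frac12e^{-(J-1)L}]$ by the triangle inequality. Hence $|E_R|\le8Te^{-L}|E_R'|$.

Suppose that a point $x$ lies in $E_R'$ for $k$ distinct polynomials $R$. Their product $F$ has distinct roots, height at most $kT$, and degree at most $2kT$. For $(j-2)L\le y\le(j-1)L$ we have $N_F(x,y)\ge k\varphi_j$. By \eqref{eq:profile},
\[
\int_L^\infty N_F(N_F-1)\,dy\ge k(k-1)L\sum\nolimits_j\varphi_j^2>k(k-1)(1+\eta)T^2 .
\]
For large $T$ this contradicts Lemma~\ref{lem:disc}. Thus $\sum_R|E_R'|\le k$, and the $T$-bad set has measure at most $8kT\exp(-T^{3/4}+O(T^{5/8}))$. By the Borel--Cantelli lemma, almost every $x$ is transcendental and is $T$-bad for only finitely many $T$. Fix such an $x$.

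Let $Q$ be as in the lemma. It is an integer times a product of minimal polynomials $R$, whose heights sum to at most $d$ by Lemma~\ref{lem:height}. We claim that, for large $d$, every factor satisfies
\[
\int_{3d^{3/4}}^\infty N_R(x,y)^2\,dy\le(1+2\eta)h(R)^2 .
\]
If $h(R)$ exceeds a constant depending on $x$ and $\eta$, this follows by taking $T=\lceil h(R)\rceil\le d$. There are only finitely many other minimal polynomials, and none vanishes at $x$, so their integrals are zero for large $d$. Since $N_Q$ is the sum of the $N_R$, the triangle inequality in $L^2$ bounds the integral for $Q$ by $(1+2\eta)d^2$. Finally, let $\eta\to0$ along a sequence.
\end{IEEEproof}

We now prove the proposition. Let $\kappa(x)=\limsup_d2\lambda_d(x)/d^2$, and consider only points $x$ at which Lemma~\ref{lem:cluster} holds. Let $Q$ attain $e^{-\lambda_d(x)}$, let $y_0=3d^{3/4}$, and let $\ell$ be the length of the interval $\{y\ge y_0:N_Q(x,y)=1\}$. The leading coefficient of $Q$ has modulus at least $1$, so $\lambda_d(x)\le y_0d+\int_{y_0}^\infty N_Q\,dy$. Every integer $N\ge0$ satisfies $2N\le N^2+\mathbf 1\{N=1\}$. Hence
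\begin{equation}\label{eq:ell}
2\lambda_d(x)\le(1+o(1))d^2+\ell .
\end{equation}
Lemma~\ref{lem:cluster} also gives $\ell\le(1+o(1))d^2$, so $\kappa(x)\le2$.

Suppose that $\kappa>1+\gamma$ on a set of positive measure, for some $\gamma\in(0,1)$. Put $\eta=\gamma^2/4$. Then there are $c\ge1+\gamma$, an integer $d_0$, and a set $S\subset(0,\frac12)$ of positive measure on which
\begin{equation}\label{eq:S}
\kappa(x)>c,\qquad2\lambda_d(x)\le(c+\eta)d^2\quad\text{for all }d\ge d_0 .
\end{equation}
Let $\rho=e^{(\gamma+\eta)d^2/2}$ and $t=2\rho e^{-cd^2/2}$. Consider each nonzero $Q\in\Z[x]$ with $\|Q\|_d\le1$ and each real root $\alpha$ of $Q$. Let $I(Q,\alpha)$ be the largest closed interval centered at $\alpha$, of radius at most $1/d$, on which $|Q|\le t$. Call it \emph{dense} if $S$ occupies at least half of it. Shrink each dense interval about its center by the factor $\rho$, and let $\Omega_d$ be the union of the results. The following two claims contradict the Borel--Cantelli lemma.

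\emph{Claim 1: Every Lebesgue density point $x\in S$ lies in infinitely many $\Omega_d$.}
For infinitely many $d$, the minimizer $Q$ has $|Q(x)|\le e^{-cd^2/2}$. Then \eqref{eq:ell} gives $\ell\ge(\gamma-o(1))d^2$, so $e^\ell\ge4d\rho$ if $d$ is large. Let $\alpha$ be the root nearest to $x$, at distance $\delta$. By the definition of $\ell$, we have $\delta e^\ell\le1$, and all other roots are at distance at least $\delta e^\ell$ from $x$. In particular, $\alpha$ is real. For $|z-\alpha|\le\rho\delta$, comparing linear factors gives
\[
|Q(z)|\le\rho(1+2\rho e^{-\ell})^d|Q(x)|\le t .
\]
Also $\rho\delta\le1/d$. Thus $I(Q,\alpha)$ has radius at least $\rho\delta$, and it still contains $x$ after shrinking. Its length is at most $2/d$, so it is dense when $d$ is large.

\emph{Claim 2: $\sum_d|\Omega_d|<\infty$.}
Let $d'=\lfloor\sqrt{1-\gamma}\,d\rfloor$. Split the range of the $k$-th $d$-coefficient into runs of $\binom{d'}k+1$ consecutive integers, the last possibly shorter, where $\binom{d'}k=0$ for $k>d'$. This partitions the polynomials into at most $3^{d+1}\Pi_d/\Pi_{d'}=e^{(\gamma+o(1))d^2/2}$ classes.

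Two distinct members of a class differ by $(1-x)^{d-d'}V$, where $0\ne V\in\Z[x]$ and $\|V\|_{d'}\le1$. If their intervals shared a point $x\in S$, then $|V(x)|\le2^{d+1}t$, and so
\[
2\lambda_{d'}(x)\ge(c-\gamma-\eta-o(1))d^2 .
\]
For large $d$ this violates \eqref{eq:S}, because $c-\gamma-\eta-(c+\eta)(1-\gamma)\ge\gamma^2-2\eta>0$. Hence each point of $S$ lies in at most $d$ intervals of one class. The dense intervals of a class therefore have total length at most $2d|S|\le d$. Summing over the classes and dividing by $\rho$ gives $|\Omega_d|\le e^{-(\eta-o(1))d^2/2}$.

It follows that $\kappa\le1$ almost everywhere, as required.

\subsection{Proof of Proposition \ref{prop:alg}}
(a) Suppose that $P_g(p)=0$. Then $p$ is algebraic, and $M_p$ divides $P_g$ in $\Z[x]$ by Gauss's lemma. Since $|P_g(0)|=|P_g(1)|=1$ and $P_g\equiv1\pmod2$, the same holds for $M_p$.

Conversely, let $p$ be balanced. For $x\in[0,1]$, write $y=\min\{x,1-x\}$. Then $|M_p(x)|\le e^{cy}$ for some $c>0$, while $|1-2x|\le e^{-2y}$. So for an integer $j>c/2$, the polynomial $P=(1-2x)^jM_p$ satisfies $|P|<1$ on $(0,1)$. P\'olya's theorem \cite[Section~2.24]{HLP} states that a polynomial positive on $[0,1]$ has nonnegative $d$-coefficients for all large $d$. Apply it to $1+P$ and $1-P$, after removing any factors $x$ and $1-x$. This gives $\|P\|_d\le1$ for large $d$. As $P\equiv1\pmod2$, Section~\ref{sec:poly} shows that $P=P_g$ for some $g$, so $\beta_d=0$.

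(b) Let $a$ be the leading coefficient of $M_p$, and let $p_1=p,p_2,\dots,p_D$ be its roots. Put $r_i=|p_i|+|1-p_i|$, so that $r_1=1$ and $e^{h(p)}=a\prod_ir_i$. The number $a^k\prod_iQ(p_i)$ is a power of $a$ times the resultant of $M_p$ and $Q$, so it is a nonzero integer. Now bound $|Q(p_i)|$ for $i\ge2$ by \eqref{eq:norm}.

(c) Lemma~\ref{lem:height} gives $h(p)>0$. For $k\ge D-1$, let $\Lambda_k$ be the set of vectors $(Q(p_i))_{i\le D}$ with $Q\in\Z[x]$ of degree at most $k$. It is a full lattice in the $D$-dimensional real space of vectors $(y_i)$ with $y_j=\bar y_i$ whenever $p_j=\bar p_i$. By Gauss's lemma, $cp^{k+1}$ is an integer combination of lower powers of $p$ exactly when $a$ divides the integer $c$. So $\Lambda_k$ has index $a$ in $\Lambda_{k+1}$, and its covolume is a constant times $a^{-k}$.

The convex body given by $|y_1|\le B_1e^{-kh(p)}$ and $|y_i|\le r_i^k$ for $i\ge2$ has volume a constant times $B_1a^{-k}$. For a large constant $B_1$, Minkowski's theorem gives a nonzero lattice vector $y_i=Q_0(p_i)$ in it. Then $Q_0(p)\ne0$. It remains to reduce the norm of $Q_0$ without changing this value.

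Choose $u_i,v_i$ of modulus $1$ with $u_ip_i+v_i(1-p_i)=r_i$. Let $L_i$ be the Lagrange basis polynomials for the nodes $p_i$. The polynomial
\[
\sum_{i=1}^Dy_iL_i(x)\Big(\frac{u_ix+v_i(1-x)}{r_i}\Big)^{k-D+1}
\]
takes the value $y_i$ at $p_i$. Since $\|u_ix+v_i(1-x)\|_1=1$, its norm $\|\cdot\|_k$ is bounded independently of $k$. Its coefficientwise real part $Q_1$ has both properties as well. Hence $Q_0-Q_1=M_pV$ for a real polynomial $V$ of degree at most $k-D$. Round the $(k-D)$-coefficients of $V$ to obtain $V_0\in\Z[x]$. Then
\[
Q=Q_0-M_pV_0=Q_1+M_p(V-V_0)
\]
is an integer polynomial with $Q(p)=Q_0(p)$ and $\|Q\|_k\le\|Q_1\|_k+\|M_p\|_D$, which is bounded.

\section{Conclusion}
For nonadaptive classification with reliable workers, we found the optimal query size to first order for almost every prior, and for every algebraic prior at which it is unbounded. For a typical prior, $(1+o(1))\sqrt{\ln(1/\epsilon)}$ items per query are necessary and sufficient to come within $\epsilon$ of the entropy, compared with $\Theta(\log\frac1\epsilon)$ for XOR queries.

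Several questions remain. The optimal queries are truth tables tuned to the exact value of $p$, and it is open how much of the gain survives for questions simple enough for human workers. The decoder is polynomial in $n$, but its exponent depends on $p$ and $\epsilon$, so a message-passing decoder would be valuable. Finally, with $L$ label values there are $e^{\Theta(\Delta^L)}$ bias polynomials. This suggests, but does not prove, an optimal query size of order $(\log\frac1\epsilon)^{1/L}$ for almost every prior.

\begin{thebibliography}{99}
\bibitem{MP} A.~Mazumdar and S.~Pal, ``Semisupervised clustering by queries and locally encodable source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2, 2021. arXiv:1904.00507.
\bibitem{PMP} J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan, ``Coding for crowdsourced classification with XOR queries,'' arXiv:1906.10637, 2019.
\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
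\bibitem{SU} I.~Sason and R.~Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.
\bibitem{PMP2} J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan, ``Capacity-achieving polar-based LDGM codes with crowdsourcing applications,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{KC} D.~Kim and H.~W. Chung, ``Binary classification with XOR queries: Fundamental limits and an efficient algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~7, 2021.
\bibitem{MCW} A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Local recovery in data compression for general sources,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{MM} A.~Montanari and E.~Mossel, ``Smooth compression, Gallager bound and nonlinear sparse-graph codes,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
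\bibitem{Feldman} D.~Feldman, R.~Impagliazzo, M.~Naor, N.~Nisan, S.~Rudich, and A.~Shamir, ``On dice and coins: Models of computation for random generation,'' \emph{Inform. and Comput.}, vol.~104, 1993.
\bibitem{MoPe} E.~Mossel and Y.~Peres, ``New coins from old: Computing with unknown bias,'' \emph{Combinatorica}, vol.~25, 2005. arXiv:math/0304143.
\bibitem{Sprindzuk} V.~G. Sprind\v zuk, \emph{Mahler's Problem in Metric Number Theory}. Amer. Math. Soc., 1969.
\bibitem{Nesterenko} Yu.~V. Nesterenko, ``An order function for almost all numbers,'' \emph{Math. Notes}, vol.~15, 1974.
\bibitem{Mahler} K.~Mahler, ``An inequality for the discriminant of a polynomial,'' \emph{Michigan Math. J.}, vol.~11, 1964.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.
\end{thebibliography}

\end{document}
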